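# A Constrained Tropical Optimization Problem with Moving Bounds: Sharp Parametric Complexity and Application to Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the max-plus problem of minimizing $x^-Ax$ subject to $Bx\oplus g\le x$ and $Cx\le h$, which Krivulin solved in closed form. Let the problem have $n$ variables and at most $n$ rows in $C$, let the matrices be fixed, and let the bounds $g$ and $h$ move linearly with one parameter. The closed form then represents the minimum as a tropical sum of $O(n^3)$ monomials in the parameter, with real exponents. We prove that $O(n^2\log n)$ monomials always suffice, and construct problems that need $\Omega(n^2\log n)$. The construction uses only box constraints and, for any fixed $\varepsilon>0$, a matrix with $O(n^{3/2+\varepsilon})$ finite entries. In contrast, the worst-case order is $n^2$ when only one bound moves, and $n^3$ when the two bounds have independent parameters. As an application, we find the worst-case order of the number of breakpoints of the optimal maximum flow time in a project whose release dates and deadlines change linearly.

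## 1 Introduction

Tropical optimization is valued for direct solutions, which show explicitly how the optimum depends on the data. An example is Krivulin's solution [6] of the problem of minimizing $x^-Ax$ under the constraints $Bx\oplus g\le x$ and $Cx\le h$. In project scheduling, the objective is the maximum flow time, and the vectors $g$ and $h$ hold release dates and deadlines. Later work gives polynomial-time evaluation of such formulas [7] and describes the trade-off between flow time and makespan [8].

The formula in [6] couples the lower and upper bounds through the matrix $gh^-C$. In scalar form, it has a term for every lower bound, every upper bound and every order of a root. If the bounds move linearly with a parameter and $C$ has at most $n$ rows, the formula allows the minimum to have $O(n^3)$ linear pieces. We ask how far this description can be shortened.

The closest results concern parametric paths. When all bounds on each side move at the same rate, the question reduces to the model of Karp and Orlin [5] (see also [11]), and there are at most $n$ pieces. When every arc may have its own real rate, the worst case for shortest paths is $n^{\Theta(\log n)}$, by the results of Gusfield [4] and Carstensen [1]. This remains true for planar graphs [3]. For cycle means with integer rates, Nishida [9] gives an algorithm with bounds that depend on the magnitude of the rates. These results do not settle the present case, in which the rates are arbitrary but enter only through the bounds.

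We show that the worst-case number of pieces is $\Theta(n^2\log n)$. Thus, on any one line, almost all of the cubically many terms are redundant. Yet the number of necessary terms can exceed the number of data entries by an unbounded factor.

The upper bound combines two known ideas. One is the exclusion of alternations [2], which is familiar in parametric path problems [3, 4]. The other is that long paths must share nodes, as exploited in [10]. The main work is the lower bound. We make paths of one order of length produce $\Omega(n^2)$ tangents to a logarithmic curve, and then reuse the same nodes for $\Omega(\log n)$ orders of length.

Section 2 collects notation and two known lemmas. Section 3 states the problem and proves the upper bound. Section 4 presents the construction, from which Section 5 derives the main result. Section 6 applies it to scheduling.

## 2 Preliminary definitions and results

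### 2.1 Max-plus algebra and linear inequalities

We work in the semifield $\mathbb R_{\max,+}$, where $\oplus$ is the maximum, multiplication is ordinary addition, and the zero is $\mathbb 0=-\infty$. Matrix expressions are understood in this semifield, whereas scalar calculations use ordinary notation.

A vector is *regular* if all its entries are finite. A matrix is *column-regular* if each column has a finite entry. For a regular vector $x$, the row vector $x^-$ has entries $-x_i$. For a matrix $S$ of order $n$, put
$$
\operatorname{Tr}(S)=\operatorname{tr}S\oplus\cdots\oplus\operatorname{tr}S^n,
\qquad
S^*=I\oplus S\oplus\cdots\oplus S^{n-1}.
$$

**Lemma 1** ([6, Lemma 3]). *Let $C$ be column-regular and $h$ be regular. The system $Sx\oplus g\le x$, $Cx\le h$ has a regular solution if and only if $\operatorname{Tr}(S)\le0$ and $h^-CS^*g\le0$.*

### 2.2 Pieces and alternations

A *piece* of a piecewise linear function is a maximal interval of positive length on which the function is affine. A tropical monomial with a real exponent is an affine function. Hence the number of pieces of a convex piecewise linear function is the least number of monomials in a tropical sum that represents it.

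**Lemma 2** (Davenport and Schinzel [2]). *A sequence over $q$ symbols with no subsequence $a,b,a,b$, where $a\ne b$, consists of at most $2q-1$ maximal runs of equal symbols.*

## 3 A parametric optimization problem

### 3.1 Problem formulation

Let $A$ and $B$ be $n\times n$ matrices, where $A$ has finite spectral radius, and let $C$ be a column-regular $m\times n$ matrix. Define
$$
g_j(t)=g_j-u_jt,\qquad h_i(t)=h_i+v_it.
$$
Here $h$ is regular, and the *rates* $u_j$ and $v_i$ are real numbers of either sign. The problem is to find regular vectors $x$ that
$$
\begin{aligned}
&\text{minimize}&&x^-Ax,\\
&\text{subject to}&&Bx\oplus g(t)\le x,\qquad Cx\le h(t).
\end{aligned}
\tag{1}
$$
The parameter $t$ ranges over an interval on which the constraints are consistent. We denote the minimum by $\theta(t)$.

### 3.2 Representation by routes

We first restate the solution of [6] in terms of graphs. On the nodes $1,\dots,n$, draw an $A$-arc from $j$ to $i$ of weight $a_{ij}$ whenever this entry is finite. Draw $B$-arcs in the same way.

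A *route* $P$ consists of a simple path from a node $j$ to a node $l$, possibly with no arcs, and a row $i$ of $C$, such that $g_j$ and $c_{il}$ are finite. Let $w(P)$ be the weight of the path and $k(P)$ be its number of $A$-arcs. Put
$$
L_P(t)=g_j(t)+w(P)+c_{il}-h_i(t).
$$
Let $\theta_0$ be the largest ratio of the weight of a cycle to its number of $A$-arcs, over all cycles that contain an $A$-arc.

**Lemma 3.** *The minimum in (1) is*
$$
\theta(t)=\max\Bigl\{\theta_0,\ \max_{k(P)\ge1}\frac{L_P(t)}{k(P)}\Bigr\}.
\tag{2}
$$
*Moreover, $L_P(t)\le k(P)\theta(t)$ holds for every route, even if its path is allowed to repeat nodes.*

*Proof.* The inequality $x^-Ax\le\mu$ is equivalent to $\mu^{-1}Ax\le x$. Apply Lemma 1 with $S=\mu^{-1}A\oplus B$.

Cycles and routes without $A$-arcs meet the conditions of that lemma, because the constraints are consistent. The remaining conditions are $\mu\ge\theta_0$ and $L_P(t)\le k(P)\mu$, which gives (2). The last assertion follows by summing, along the walk, the inequalities satisfied by an optimal vector. ∎

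In particular, $\theta$ is convex. Terms of (2) with the same $j$, $i$ and $k$ can be merged, which leaves at most $mn(n-1)+1$ terms.

### 3.3 An upper bound

**Theorem 4.** *Suppose that the rates $u_j$ take at most $d$ distinct values, and that the same holds for the rates $v_i$. Then $\theta$ has at most $1+8dn\lceil\log_2n\rceil$ pieces.*

*Proof.* At most one piece is given by $\theta_0$. For every other piece $\nu$, choose a route $P_\nu$ whose term in (2) equals $\theta$ on that piece. Choose also an interior point $t_\nu$, and put $Q_\nu=(t_\nu,\theta(t_\nu))$. By convexity, no three of the points $Q_\nu$ are collinear.

Fix an integer $\ell\ge1$ and a node. Consider, in increasing order of $t_\nu$, the chosen routes that visit this node and satisfy $\ell\le k(P_\nu)<2\ell$. Cut each of them at the node into a head and a tail, so that
$$
L_{P_\nu}(t)-k(P_\nu)\mu=H_\nu(t,\mu)+T_\nu(t,\mu),
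$$
where
$$
H_\nu=\text{const}-ut-a\mu,\qquad T_\nu=\text{const}-vt-b\mu .
$$
Here $u$ and $v$ are the rates at the ends of the route, while $a$ and $b$ count the $A$-arcs in its two parts. Call $(u,a)$ the head type and $(v,b)$ the tail type. There are at most $2\ell d$ types of each kind.

Any head can be joined to any tail at the fixed node. By Lemma 3, we have $H_{\nu'}+T_\nu\le0$ at $Q_\nu$, with equality for $\nu'=\nu$. Therefore,
$$
H_\nu(Q_\nu)\ge H_{\nu'}(Q_\nu)\qquad\text{for all }\nu,\nu'.
\tag{3}
$$
Two head functions of the same type differ by a constant, and so they coincide by (3).

Suppose that two distinct head types alternate at points $Q_1,Q_2,Q_3,Q_4$, taken from left to right. The difference of the two head functions is a nonconstant affine function on the plane. By (3), it is nonnegative at $Q_1,Q_3$ and nonpositive at $Q_2,Q_4$. The chords $Q_1Q_3$ and $Q_2Q_4$ cross at a point interior to both. Hence the difference vanishes at all four points, which is impossible.

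By Lemma 2, the head type changes at most $4\ell d-2$ times. The same argument applies to the tail type. The two types determine the slope $-(u+v)/(a+b)$, so at least one of them changes at every step. Thus fewer than $8\ell d$ of the routes under consideration visit the node.

Each such route has more than $\ell$ nodes. Summing over the $n$ nodes, we find that at most $8dn$ chosen routes have $\ell\le k(P_\nu)<2\ell$. It remains to sum over the powers of two $\ell\le n-1$. ∎

## 4 A construction of networks

### 4.1 Networks and their realization

By a *network* we mean a weighted acyclic digraph with disjoint sets of sources and sinks, and with at least one path from a source to a sink. Each source and each sink has a rate. The function of the network is
$$
F(t)=\max_P\frac{w(P)-(u_P+v_P)t}{|P|},
\tag{4}
$$
where $P$ runs over the paths from sources to sinks, $|P|$ is the number of arcs, and $u_P,v_P$ are the rates at the ends.

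**Lemma 5.** *On any bounded interval, $F$ is the minimum of a problem (1) with $B=\mathbb 0$ and $C=I$ that has one variable per node. It is also the minimum of a problem with $B=\mathbb 0$ and $C=A$ that has one more variable per sink. No new rates are needed.*

*Proof.* Let $A$ hold the arc weights, and set its diagonal entries to $-M$. Put $g_j(t)=-u_jt$ at the sources and $g_j=\mathbb 0$ elsewhere.

For $C=I$, put $h_i(t)=v_it$ at each sink $i$. For $C=A$, attach to each sink $i$ a new node $i'$ with $a_{i'i}=0$ and $a_{i'i'}=-M$, and put $h_{i'}(t)=v_it$ instead. In both cases, let all other upper bounds be $M+vt$, where $v$ is the rate of some sink.

The paths in (4) now give routes with the same terms in (2). Every other route has $L_P(t)\le-M+O(1)$ uniformly on the interval, and $\theta_0=-M$. For large $M$, the constraints are consistent by Lemma 1, and (2) reduces to (4). ∎

### 4.2 Nodes and arcs

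Fix integers $1\le r_0\le R$ and a positive multiple $D$ of four. Put $N=36^{2R+1}$, and assume that
$$
36^{r_0}D\ge N.
\tag{5}
$$
There are $D+1$ sources and $D+1$ sinks. Source $j$ and sink $j$ both have the rate
$$
u_j=\mathrm e^{j/D},\qquad j=0,\dots,D.
$$

The other nodes form a directed path $0\to1\to\cdots\to N-1$, called the *spine*. Partition the spine into consecutive segments of $36^r$ nodes, and call them *$r$-blocks*. Each $(r+1)$-block consists of 36 $r$-blocks, its *children*, which we number $0,\dots,35$.

For every *level* $r=r_0,\dots,R$, we add further arcs. Write
$$
\ell=36^r,\qquad G=\frac{N}{36\ell^2}.
$$
The $(2r+1)$-blocks are the *groups* of this level, numbered $\gamma=0,\dots,G-1$. A group consists of $\ell$ consecutive $(r+1)$-blocks. The first half of them are its *inputs*, numbered $p=1,\dots,\ell/2$. The second half are its *outputs*, numbered $q=1,\dots,\ell/2$.

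In every group, the arcs of level $r$ are as follows:

1. *Entry arcs* go from every source to the first node of child 14 of every input.
2. In input $p$, a *jump* goes from the last node of child 14 to the $p$-th node from the end of child 17.
3. For every pair $p,q$, a *link* goes from the last node of child 17 of input $p$ to the $q$-th node from the end of child 20 of output $q$.
4. *Exit arcs* go from the last node of child 20 of every output to every sink.

Here the last node of a block counts as the first from the end. Jumps and links point forward along the spine, so the digraph is acyclic.

Let $\mathcal N_r$ be the subgraph formed by the arcs of level $r$ and the spine arcs that lie inside $r$-blocks. A path in $\mathcal N_r$ from a source to a sink is determined by its source, its link and its sink. If the link joins input $p$ to output $q$, the number of arcs in the path is
$$
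k=1+(\ell-1)+p+q+1=\ell+p+q+1.
\tag{6}
$$

### 4.3 Weights for one level

We first treat $\mathcal N_r$ as a separate network with parameter $s$. Since the rates form a geometric progression, one choice of a link weight can produce many tangents to the curve $-\ln s$.

**Lemma 6.** *There are weights $\omega$ on $\mathcal N_r$, equal to zero on the spine, for which the function $F_r$ of this network has the following property. At no fewer than $DN/1152$ distinct points $s$ of the interval*
$$
J_r=\Bigl[\frac{\ell+1}{\mathrm e},\ \frac{\ell+1}{2}\Bigr],
$$
*the function $F_r$ is differentiable with derivative $-1/s$.*

*Proof.* Assign to input $p$ and to output $q$ of group $\gamma$ the respective numbers
$$
\alpha=\frac\ell2+p+\frac\gamma G,
\qquad
\beta=\frac\ell2+q+1-\frac\gamma G.
$$
Both lie in $[(\ell+1)/2,\ \ell+1]$, and $\alpha+\beta=k$ by (6). Different inputs, whether or not they belong to one group, have values of $\alpha$ that differ by at least $1/G$.

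Extend the notation $u_j=\mathrm e^{j/D}$ to all integers $j$, and define
$$
\varphi_\alpha(s)=\max_{j\in\mathbb Z}\bigl(\alpha\ln(u_js)-u_js\bigr),\qquad s>0.
$$
The function $\alpha\ln z-z$ increases up to $z=\alpha$ and decreases afterwards. Hence a maximizing index $j$ is the floor or the ceiling of $D\ln(\alpha/s)$, and it satisfies
$$
|\ln(u_js)-\ln\alpha|\le1/D.
\tag{7}
$$
For $s\in J_r$, we have $1\le\alpha/s\le\mathrm e$, so this index belongs to $\{0,\dots,D\}$. The function $\varphi_\alpha$ is continuous, and a shift of the index gives
$$
\varphi_\alpha(\mathrm e^{1/D}s)=\varphi_\alpha(s).
\tag{8}
$$
All of this holds for $\beta$ as well.

Give the entry arc from source $j$ the weight $\alpha\ln u_j$, and the exit arc to sink $i$ the weight $\beta\ln u_i$. Jumps get weight zero. A link gets the weight $-\Phi$, where
$$
\Phi=\max_{s>0}\bigl(\varphi_\alpha(s)+\varphi_\beta(s)\bigr).
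$$

Consider the path $P$ through this link from source $j$ to sink $i$. Since $k=\alpha+\beta$, for all $s>0$ we have
$$
\begin{aligned}
&\omega(P)-(u_j+u_i)s+k\ln s\\
&\qquad=\bigl(\alpha\ln(u_js)-u_js\bigr)+\bigl(\beta\ln(u_is)-u_is\bigr)-\Phi\ \le\ 0.
\end{aligned}
\tag{9}
$$
Thus $F_r(s)\le-\ln s$.

Call $s\in J_r$ a *contact* of the link if $\varphi_\alpha(s)+\varphi_\beta(s)=\Phi$. By (8), this sum has period $1/D$ in the variable $\ln s$. In that variable, $J_r$ has length $1-\ln2>1/4$. Every link therefore has at least $D/4$ contacts.

At a contact, the maximizing indices $j$ and $i$ give equality in (9). The term of the corresponding path in (4) is then tangent to $-\ln s$, so that
$$
\frac1s=\frac{u_j+u_i}{k}.
\tag{10}
$$
The function $F_r$ lies between this tangent and the curve. It is thus differentiable at the contact, with derivative $-1/s$.

It remains to show that a point $s$ is a contact of at most two links. Suppose that (10) also holds for $j',i',k'$. As $\mathrm e^{1/D}$ is transcendental, we obtain the polynomial identity
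$$
k'(X^j+X^i)=k(X^{j'}+X^{i'}).
$$
Setting $X=1$ gives $k=k'$, and then $\{j,i\}=\{j',i'\}$. Hence $s$ determines $k$ and leaves at most two choices for $j$.

For given $s$ and $j$, any two input values $\alpha,\alpha'$ that satisfy (7) obey
$$
|\alpha-\alpha'|\le\frac{2(\ell+1)}D<\frac{36\ell^2}N=\frac1G,
$$
where we have used (5). So the input, together with its group, is determined. Equality (6) then determines the output.

There are $G\ell^2/4=N/144$ links. The number of distinct contacts is therefore at least
$$
\frac12\cdot\frac D4\cdot\frac N{144}=\frac{DN}{1152}.\qquad∎
$$

### 4.4 Separation of levels

All levels use the same spine, so the full digraph has many paths that mix them. The next lemma allows us to exclude these paths at one parameter value for each level.

A *state* is a real vector $z=(t,\mu,x_0,\dots,x_{N-1})$. Extend $x$ by the value $-u_jt$ at source $j$ and the value $u_jt$ at sink $j$. For an arc $f$ from node $a$ to node $b$, define a linear function of the state by
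$$
\Lambda_f(z)=\mu+x_b-x_a.
$$
For a path $P$ from source $j$ to sink $i$, we have
$$
\sum_{f\in P}\Lambda_f(z)=|P|\mu+(u_j+u_i)t.
\tag{11}
$$

**Lemma 7.** *There are states $z_{r_0},\dots,z_R$ and real numbers $\lambda_f$ such that $\Lambda_f(z_r)\ge\lambda_f$ for every arc $f$ and level $r$, with equality if and only if $f$ belongs to $\mathcal N_r$.*

*Proof.* For each level $r$, with $\ell=36^r$, define an auxiliary state $\delta_r$. Set $t=-3\ell$ and $\mu=1$. At the node in position $b=0,\dots,\ell-1$ of child $c$ of any $(r+1)$-block, set
$$
x=(18-c)\frac\ell2-b.
$$
We verify three properties of this state.

(i) *On a spine arc, $\Lambda_f(\delta_r)$ is zero if the arc lies inside an $r$-block, and positive otherwise.* Inside an $r$-block, $x$ decreases by one at each step, which gives zero. The value is $\ell/2$ between consecutive children, and $37\ell/2$ between consecutive $(r+1)$-blocks.

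(ii) *On an arc of level $r$, $\Lambda_f(\delta_r)<0$.* Since $1\le u_j<3$, the values of $x$ lie in the following ranges.

| sources | child 14 | child 17 | child 20 | sinks |
|---|---|---|---|---|
| $[3\ell,9\ell)$ | $(\ell,2\ell]$ | $(-\ell/2,\ell/2]$ | $(-2\ell,-\ell]$ | $(-9\ell,-3\ell]$ |

An arc of level $r$ leads from one column to the next. Along it, $x$ decreases by at least $\ell/2>1$.

(iii) *On an arc of level $r'>r$, $\Lambda_f(\delta_r)>0$.* An entry arc of level $r'$ ends at the first node of an $r'$-block, which is also the first node of an $(r+1)$-block. There $x=9\ell$, which exceeds the value at every source. Every other arc of level $r'$ starts at the last node of an $(r+1)$-block. There $x=1-19\ell/2$, which is the least value over all nodes. In both cases, $\Lambda_f(\delta_r)\ge1$.

For a small $\eta>0$, put
$$
z_r=\sum_{k=r}^R\eta^k\delta_k.
$$
On the spine, set $\lambda_f=0$. An arc inside an $r$-block lies inside a $k$-block for every $k\ge r$. The assertion for spine arcs thus follows from (i).

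For an arc $f$ of level $r$, set $\lambda_f=\Lambda_f(z_r)$. Then
$$
\Lambda_f(z_{r'})-\lambda_f=
\begin{cases}
-\eta^{r}\bigl(\Lambda_f(\delta_r)+O(\eta)\bigr),&r'>r,\\[2pt]
\eta^{r'}\bigl(\Lambda_f(\delta_{r'})+O(\eta)\bigr),&r'<r.
\end{cases}
$$
By (ii) and (iii), these finitely many numbers are all positive when $\eta$ is small enough. ∎

**Remark 1.** The function $\Lambda_f$ depends only on the ends of $f$. The signs in (i)–(iii) therefore show that no arc of one level is parallel to an arc of another level or of the spine. Each arc has its own entry in $A$.

## 5 The number of pieces

### 5.1 The main result

**Theorem 8.** *Fix $0<\varepsilon\le1/2$. For all sufficiently large $n$ and every integer $d$ with $n^{1/2+\varepsilon}\le d\le n$, there is a problem (1) with $n$ variables such that:*

1. *$B=\mathbb 0$ and $C=I$, and the digraph of $A$ has no cycles other than loops;*
2. *each of the two bounds has at most $d$ distinct rates, and $A$ has $O(dn^{1/2+\varepsilon})$ finite entries;*
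3. *$\theta$ has $\Omega(dn\log n)$ pieces.*

*The constants depend only on $\varepsilon$, and the same statement holds with $C=A$. In particular, the largest number of pieces over all problems (1) with $m\le n$ is $\Theta(n^2\log n)$.*

*Proof.* Take the digraph of Section 4.2. Give each arc $f$ the weight $\lambda_f+\zeta\omega_f$, where $\zeta>0$, and the numbers $\omega_f$ and $\lambda_f$ come from Lemmas 6 and 7. This is consistent, since the subgraphs $\mathcal N_r$ share only spine arcs, on which $\omega_f=0$. Let $F$ be the function of the resulting network.

Denote the first two coordinates of $z_r$ by $t_r$ and $\mu_r$. Consider a path $P$ from source $j$ to sink $i$. By (11), its term in (4) at $t=t_r+\zeta s$ equals
$$
\mu_r-\frac1{|P|}\sum_{f\in P}\bigl(\Lambda_f(z_r)-\lambda_f\bigr)
+\zeta\,\frac{\omega(P)-(u_j+u_i)s}{|P|}.
$$
By Lemma 7, the sum vanishes if $P$ lies in $\mathcal N_r$. Otherwise, it is a positive number independent of $\zeta$. There are finitely many paths and levels, so for sufficiently small $\zeta$,
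$$
F(t_r+\zeta s)=\mu_r+\zeta F_r(s),
\qquad 0\le s\le N,\quad r_0\le r\le R.
$$

By Lemma 6, level $r$ gives $F$ at least $DN/1152$ distinct slopes of the form $-1/s$ with $s\in J_r$. The intervals $J_r$ are pairwise disjoint. Hence the number of pieces of $F$ is at least
$$
(R-r_0+1)\frac{DN}{1152}.
\tag{12}
$$

We now choose the parameters. Let $N=36^{2R+1}$ be the largest number of this form with $4N\le n$. Let $D$ be the largest multiple of four less than $\min(d,N)$. Let $r_0$ be the least integer with $36^{r_0}\ge n^{(1-\varepsilon)/2}$. Then $N=\Theta(n)$, $D=\Theta(d)$, and
$$
36^{r_0}D=\Omega(n^{1+\varepsilon/2}),
\qquad
R-r_0=\frac\varepsilon2\log_{36}n-O(1).
$$
For large $n$, condition (5) holds and (12) is $\Omega(dn\log n)$.

Level $r$ has $O(DN/36^r+N)$ arcs, so the total number of arcs is $O(dn^{1/2+\varepsilon})$. Apply Lemma 5 on a bounded interval that has all breakpoints of $F$ in its interior. Either realization uses at most $N+3(D+1)\le n$ variables, and isolated nodes make up the difference.

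The final assertion follows from the case $d=n$ and Theorem 4. ∎

**Remark 2.** A tropical quotient of two sums with $M_1$ and $M_2$ monomials has at most $M_1+M_2-1$ pieces. Thus $\Omega(n^2\log n)$ monomials are needed in the worst case even if such quotients are admitted. This concerns the description of the whole function $\theta$, and is not a bound on the time needed to evaluate it at one point.

**Remark 3.** For fixed $\varepsilon$, Theorems 4 and 8 match whenever $n^{1/2+\varepsilon}\le d\le n$. We do not determine the order for smaller $d$, and have not tried to optimize the constants.

### 5.2 Special cases

The next statement shows that the order $n^2\log n$ comes from the joint motion of the two bounds. For a function of two parameters, pieces are maximal two-dimensional regions of linearity.

**Proposition 9.** *Let $m\le n$.*

1. *If one of the vectors $g,h$ is fixed, the worst-case number of pieces is $\Theta(n^2)$.*
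2. *If $g$ and $h$ move linearly with independent parameters $t$ and $t'$, it is $\Theta(n^3)$.*

*Proof.* In the first case, the terms of (2) have at most $n(n-1)+1$ distinct slopes. In the second, at most $n^2(n-1)+1$ terms remain after merging.

For the lower bounds, take a path of $N=\lfloor n/3\rfloor$ nodes with arcs of weight zero. Join each of $N$ sources to every node of the path, and join its last node to each of $N$ sinks. Let source $j$ have rate $\mathrm e^j$ and sink $i$ have rate $\zeta i$. As in Lemma 5, on a bounded set of parameters we can realize the function
$$
\max_{\substack{1\le i,j\le N\\2\le k\le N+1}}
\frac{w_{jk}-\mathrm e^jt+\zeta(w_i'-it')}{k}
$$
with arbitrary constants $w_{jk}$ and $w'_i$.

Choose these constants so that $(w_{jk}-\mathrm e^jt)/k$ is tangent to $-\ln t$, and $w'_i-it'$ is tangent to $-\ln t'$. The numbers $\mathrm e^j/k$ are distinct. For small $\zeta>0$, the term with indices $i,j,k$ is therefore the unique maximum at $(t,t')=(k\mathrm e^{-j},1/i)$. This gives $N^3$ pieces.

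With $\zeta=0$, the vector $h$ is fixed and there are $N^2$ pieces. Reversing all arcs and exchanging sources with sinks gives an example in which $g$ is fixed. ∎

## 6 Applications to optimal scheduling

### 6.1 Flow time under changing release dates and deadlines

In the scheduling model of [6], activity $i$ starts at time $x_i$ and finishes at time $y_i=\max_j(a_{ij}+x_j)$. The start-start lags require that $x_i\ge b_{ij}+x_j$. The release dates and deadlines require that $x_i\ge g_i$ and $y_i\le h_i$. Minimizing the maximum flow time $\max_i(y_i-x_i)$ is problem (1) with $C=A$.

Suppose that a planner moves linearly from one feasible set of release dates and deadlines to another, and wants the optimum at every intermediate point.

**Corollary 10.** *For a project of $n$ activities with fixed lags that satisfies the assumptions of Section 3.1, the optimal maximum flow time along such a segment has at most $1+8n^2\lceil\log_2n\rceil$ pieces. There are projects with $\Omega(n^2\log n)$ pieces that have no start-start constraints and in which all specified start-finish lags are positive.*

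*Proof.* Apply Theorems 4 and 8 with $d=n$ and $C=A$. To make the lags positive, add one large constant to all finite entries of $A$ and to all deadlines. This preserves the feasible start times and adds the same constant to $\theta$. ∎

The problem is a linear program in $(x,\mu)$ whose right-hand side depends linearly on $t$. Each basis gives an affine value function. A parametric simplex method that traverses the segment must therefore visit $\Omega(n^2\log n)$ bases on these projects.

### 6.2 Numerical example

The networks of Theorem 8 are too large to display, but a small one illustrates two features of the proofs. Take two nodes joined by a link of weight zero. Three sources with rates $1,2,4$ enter the first node by arcs of weights $0,3,6$. Three sinks with rates $1,2,4$ are reached from the second node by arcs of weights $0,2,4$.

On the interval $[0,4]$, Lemma 5 gives a project for which
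$$
\begin{aligned}
3\theta(t)&=\max(-t,\ 3-2t,\ 6-4t)+\max(-t,\ 2-2t,\ 4-4t)\\
&=\max(10-8t,\ 8-6t,\ 5-4t,\ 3-3t,\ -2t).
\end{aligned}
$$
The breakpoints are $1$, $3/2$, $2$ and $3$. Only five of the nine paths give pieces, because changes of heads and tails at a common node add up, as in Theorem 4. Furthermore, $\theta(2t)=\theta(t)-5/3$ for $1\le t\le2$. This is the kind of repetition that lets one link yield many tangents in Lemma 6.
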